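\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\nnz}{nnz}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fro}[1]{\|#1\|_F}

\begin{document}

\title{Out-of-sample extension from a sketched spectrum\\ with guarantees for every graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An out-of-sample extension places a new point in a spectral embedding without recomputing the embedding. We show that this can be done accurately for every weighted graph whose $n$ vertices arrive in random order, and hence for independent samples from any distribution. Our algorithm processes the whole graph only polylogarithmically many times, and embeds each new vertex in polylogarithmic time per incident edge. In expectation, all but an $\varepsilon$ fraction of the vertices are placed where full recomputation would place them, up to $\varepsilon$ times the root mean square size of an embedded point. For diffusion maps this holds at any diffusion time, with no assumption on the eigengap, the degrees, the tail of the spectrum or the geometry of the data. For Laplacian eigenmaps it holds in any dimension at which there is a relative eigengap. In contrast, the Nystr\"om formula can assign a constant fraction of the vertices to the wrong cluster, even if it is recomputed before every arrival.
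\end{abstract}

\section{Introduction}

Laplacian eigenmaps~\cite{BN} and diffusion maps~\cite{CL} represent data by the eigenvectors of a graph Laplacian. These eigenvectors depend on the entire sample, so each new point poses a new eigenvalue problem. One would like to know where the solution of that problem places the new point, without solving it. Two questions arise: what should be stored about the old graph, and for how long does the stored information remain useful?

The usual answer to the first question is to store the leading eigenpairs and apply the Nystr\"om formula~\cite{Bengio}. Mitz, Sharon and Shkolnisky~\cite{MSS} instead approximate the eigenpairs of the enlarged graph. They treat the insertion as a rank-one update and replace the unknown eigenvalues in the secular equation~\cite{BNS} by one scalar. Their bounds concern a single insertion, and depend on the spread of the unknown eigenvalues and on the number of neighbours. Each insertion takes time at least linear in the size of the graph. Other updating schemes use subspace projections~\cite{DGC,EKKT}.

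Statistical guarantees for extensions are available under models for the data, such as a fixed kernel bounded away from zero~\cite{LBB}, a random dot product graph~\cite{Levin}, or a smooth manifold~\cite{CGL,CW}. Dynamic algorithms can maintain the clusters of a well-clustered graph~\cite{LS}, the top eigenvector of a matrix under decreasing updates~\cite{AS}, and effective resistances under edge insertions~\cite{ER}. To our knowledge, no earlier extension is guaranteed to reproduce the eigenmap or diffusion coordinates of the new point on an arbitrary graph at polylogarithmic cost per edge. A small constant error in the norm of an eigenvector is not enough for this, since a typical entry of a unit vector in $\R^t$ has size $t^{-1/2}$.

In this paper we give such an extension, assuming only that the vertices arrive in random order. For example, let $\Phi_t$ be the diffusion map recomputed from the first $t$ vertices $x_1,\dots,x_t$, and let $d_t$ denote their degrees. Our estimate $\widehat\Phi_t$ for the newest vertex satisfies
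\[
d_t(x_t)\,\|\widehat\Phi_t-\Phi_t(x_t)\|^2\;\le\;\varepsilon^2\cdot\frac1t\sum_{i\le t}d_t(x_i)\,\|\Phi_t(x_i)\|^2
\]
at all but an expected $\varepsilon$ fraction of the times $t$. The whole graph is processed $(\varepsilon^{-1}\log n)^{O(1)}$ times. For polynomially bounded weights and diffusion time, all $n$ extensions together take time nearly linear in the number of edges.

The proof answers the two questions above. First, the old spectrum can be replaced by a few random vectors, whose number depends on neither the tail of the spectrum nor the degree of the new vertex. Second, under random insertions the embedding of any graph has polylogarithmic total squared relative change, so these vectors seldom need renewal.

We use several known ideas: random projections of electrical potentials~\cite{SS}, sketching bounds that depend on an effective dimension~\cite{CNW}, embeddings by filtered random signals~\cite{TPGV}, polynomials in a resolvent~\cite{OSV}, backwards analysis of a random order~\cite{Seidel}, and the trace inequalities of Klein and Peierls~\cite{Carlen}.

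Section~\ref{sec:one} develops the update for one vertex and bounds its error. Section~\ref{sec:stream} treats a stream of vertices, proves the main result (Theorem~\ref{thm:main}), and applies it to diffusion maps and eigenmaps. Section~\ref{sec:example} gives the example on which the Nystr\"om formula fails, and Section~\ref{sec:conc} concludes.

\section{Inserting a vertex with sketched spectral information}\label{sec:one}

In this section the graph and the new vertex are fixed, and only the algorithm is random. We express the embedding through a least-squares problem, reduce that problem to a small local one, and then iterate the reduction.

\subsection{Notation and problem formulation}

Let $W=(w_{xy})$ be a symmetric nonnegative matrix on $n\ge3$ vertices, with $w_{xx}>0$. For a nonempty set $V$ of vertices, let $W_V$ be the corresponding principal submatrix, let $d_V(x)=\sum_{y\in V}w_{xy}$, and let $D_V$ be the diagonal matrix of these degrees. We consider the eigenpairs
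\[
(D_V-W_V)f_j=\lambda_jD_Vf_j,\qquad f_i^TD_Vf_j=\delta_{ij},\qquad 0=\lambda_1\le\lambda_2\le\dots\le2 .
\]
Thus $(1-\lambda_j,D_V^{1/2}f_j)$ are the eigenpairs of $D_V^{-1/2}W_VD_V^{-1/2}$.

Fix $\varepsilon\in(0,\frac12]$ and a scale $\theta>0$, which may be arbitrarily small. A filter $\varphi:[0,\infty)\to[-1,1]$ is \emph{admissible} if it vanishes on $[1,\infty)$ and $\Lip(\varphi)\le1/\varepsilon$. It defines the embedding $x\mapsto(\varphi(\lambda_j/\theta)f_j(x))_j$. We measure its size by
\[
N_V=\#\{j:\lambda_j\le(1+\varepsilon)\theta\}\ge1 .
\]

To compare the embeddings of different sets, we put them in one space. Let $\mathcal E$ be the Euclidean space with two coordinates for each ordered pair $(x,y)$ with $w_{xy}>0$. Define $\nabla_V:\R^V\to\mathcal E$ by
\[
(\nabla_Vf)_{xy}=\Big(\sqrt{w_{xy}/2}\,\big(f(x)-f(y)\big),\ \sqrt{\theta w_{xy}}\,f(x)\Big)\qquad(x,y\in V),
\]
and by zero on all other pairs. We use three orthogonal projections in $\mathcal E$: $O$ onto the second coordinate of every pair, $\Pi_V$ onto the pairs in $V\times V$, and $P_V$ onto the range of $\nabla_V$. Set
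\[
A_V=\nabla_V^T\nabla_V=(1+\theta)D_V-W_V,\qquad T_V=OP_VO .
\]
Since $P_V=\nabla_VA_V^{-1}\nabla_V^T$ and $\nabla_V^TO\nabla_V=\theta D_V$, the nonzero eigenvalues of $T_V$ are $\mu_j=\theta/(\lambda_j+\theta)\in(0,1]$. The corresponding orthonormal eigenvectors are $u_j=\theta^{-1/2}O\nabla_Vf_j$. Hence
\begin{equation}\label{eq:Phi}
\Phi_V(x)=\sum_j\varphi(\lambda_j/\theta)f_j(x)\,u_j\in\mathcal E
\end{equation}
is an isometric copy of the embedding, and
\[
\sum_{x\in V}d_V(x)\|\Phi_V(x)\|^2=\sum_j\varphi(\lambda_j/\theta)^2\le N_V .
\]
Put $\psi(\mu)=\varphi(1/\mu-1)$ and $\psi(0)=0$. Then $\psi$ vanishes on $[0,\frac12]$ and $\Lip(\psi)\le4/\varepsilon$. For $x,y\in V$, the row of $\psi(T_V)$ at the second coordinate of $(x,y)$ is $\sqrt{w_{xy}}\,\Phi_V(x)^T$.

If $U\subset V$, then $\Pi_U\nabla_Vf=\nabla_U(f|_U)$. It follows that
\begin{equation}\label{eq:mono}
\Pi_UP_V=P_UP_V,\qquad \Pi_UT_V\Pi_U=OP_UP_VP_UO\preceq T_U .
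\end{equation}

Now fix $V$ and $v\notin V$, and put $V^+=V\cup\{v\}$. We omit the subscript $V$ and mark the objects of $V^+$ by a plus sign. The problem is to estimate $\Phi^+(v)$ from the weights at $v$ and from a small table, computed before $v$ is known. We write
\[
\Pi'=\Pi^+-\Pi,\qquad X=P(P^+-I).
\]
The matrix $X$ measures how the insertion changes the projection on the old graph. By~\eqref{eq:mono} and $\tr P^+=\tr P+1$,
\begin{equation}\label{eq:X}
\|X\|\le1,\qquad X\Pi=XP=-XX^T,\qquad \fro{X}^2=\tr P-\tr(\Pi P^+)\le\tr(\Pi'P^+).
\end{equation}
Finally, let $\Gamma$ project onto the second coordinates of the pairs $(v,y)$, $y\in V^+$. The numbers $\pi_j=\|\Gamma u_j^+\|^2=d^+(v)f_j^+(v)^2$ sum to one.

\subsection{Sketching one resolvent step}

Applying $T^+$ amounts to computing $P^+y$ for a vector $y\in\mathcal E$, that is, to minimizing $\|\nabla^+g-y\|^2$ over $g\in\R^{V^+}$. Let $f=A^{-1}\nabla^Ty$ solve the same problem on $V$. Up to an additive constant, the objective is
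\[
\|\nabla(g|_V-f)\|^2+\|\Pi'(\nabla^+g-y)\|^2 .
\]
The second term involves only $v$ and its neighbours. To reduce the first, let $\Omega$ have $r$ columns in $\mathcal E$, with independent $N(0,1/r)$ entries, and put $\zeta=A^{-1}\nabla^T\Omega$. Then
\[
\E\,\zeta\zeta^T=A^{-1}=\sum_j\frac{f_jf_j^T}{\lambda_j+\theta},
\]
so $\zeta$ is a sketch of the entire old spectrum. The \emph{sketched step} returns the function $\widetilde g$ obtained from
\begin{equation}\label{eq:step}
\min_{\beta\in\R^r,\ g(v)\in\R}\ \|\beta\|^2+\|\Pi'(\nabla^+g-y)\|^2,\qquad g|_V=f+\zeta\beta .
\end{equation}
The minimizer is unique and is linear in $y$. For a matrix $y$ we apply the step to each column.

The error of this step may be large in norm. However, it is small when tested against any fixed matrix of moderate Frobenius norm.

\begin{lemma}\label{lem:step}
Let $y$ and $F$ be fixed matrices, and let $\rho>0$ satisfy $\rho\fro{X}^2\le\frac12$. With probability at least $1-8/(r\rho^2)$,
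\[
\fro{F(\nabla^+\widetilde g-P^+y)}\le2\rho\,\fro{FP^+}\,\fro{Xy}.
\]
\end{lemma}

\begin{proof}
Let $e=\Pi'(y-\nabla^+\widetilde g)$. The normal equations of~\eqref{eq:step} say that $(\nabla^+)^Te$ vanishes at $v$, and that its restriction $b$ to $V$ satisfies $\beta=\zeta^Tb$. Put $c=\nabla A^{-1}b$ and $\Xi=P(\Omega\Omega^T-I)P$. Then $Pc=c$ and $\beta=\Omega^Tc$, so
\begin{equation}\label{eq:old}
\nabla(\widetilde g|_V)=Py+c+\Xi c .
\end{equation}
Also $(\nabla^+)^Tc=(\nabla^+)^Te$, and so $P^+c=P^+e$. Apply $P^+$ to the identity $\nabla^+\widetilde g=\nabla(\widetilde g|_V)+\Pi'y-e$. Since $P^+P=P^+\Pi$, we get
\begin{equation}\label{eq:back}
\nabla^+\widetilde g=P^+(y+\Xi c).
\end{equation}
Applying $P$ to~\eqref{eq:back} and comparing with~\eqref{eq:old} gives $c=Xy-XX^T\Xi c$, by~\eqref{eq:X}. Solving for $X^T\Xi c$, we find that
\begin{equation}\label{eq:Xic}
\Xi c=\Xi Xy-\Xi X(I+X^T\Xi X)^{-1}X^T\Xi Xy
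\end{equation}
whenever the inverse exists.

For fixed vectors $u,u'$, the second moment of $u^T(\Omega\Omega^T-I)u'$ is $(\|u\|^2\|u'\|^2+\langle u,u'\rangle^2)/r$. Therefore $\E\fro{F_1\Xi F_2}^2\le\frac2r\fro{F_1}^2\fro{F_2}^2$ for fixed matrices $F_1,F_2$. By Markov's inequality, with the stated probability,
\[
\fro{F_1\Xi F_2}\le\rho\fro{F_1}\fro{F_2}\qquad\text{for all }F_1\in\{FP^+,X^T\},\ F_2\in\{Xy,X\}.
\]
On this event the inverse in~\eqref{eq:Xic} exists and has norm at most $2$. Thus
\[
\fro{FP^+\Xi c}\le\big(\rho+2\rho^2\fro{X}^2\big)\fro{FP^+}\fro{Xy},
\]
and the claim follows from~\eqref{eq:back}.
\end{proof}

\subsection{From the resolvent to the filter}\label{sec:filter}

Lemma~\ref{lem:step} allows us to evaluate a polynomial in $T^+$ with an error proportional to $\rho$. This is not yet enough, because the row of $\psi(T^+)$ that we seek may be as small as $n^{-1/2}$. We therefore follow the filter by repeated applications of a cutoff that is nearly one on its support. These barely change the exact answer, but they damp the errors of the earlier steps.

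Let
\[
p=\lceil3\varepsilon^{-1}\log n\rceil,\qquad \tau_1=\tfrac12-\tfrac1{2p},\qquad \tau_2=\tfrac12-\tfrac1{4p}.
\]
Let $\chi_0$ equal $0$ on $[0,\tau_1]$, equal $1$ on $[\tau_2,1]$, and be linear in between. The effect of $v$ on the relevant part of the spectrum is measured by
\begin{equation}\label{eq:omega}
\omega^2=\fro{X\chi_0(T^+)}^2+\fro{\Gamma\chi_0(T^+)}^2+1/n .
\end{equation}

Fix $\xi\in(0,1)$, and put $J=2\lceil\log_2n\rceil+2$ and $\sigma=\xi/(24Jn)$. We choose two polynomials on $[0,1]$ of degree at most $k=O\big((\varepsilon\xi)^{-1}+p^2\log(1/\sigma)\big)$:
\begin{enumerate}
\item a polynomial $h$ with $|h(\mu)-\psi(\mu)/\mu|\le\xi/8$, and hence $|h|\le3$;
\item a polynomial $0\le\chi\le1$ with $\chi\le\sigma$ on $[0,\tau_2]$ and $\chi\ge1-\sigma$ on $[\frac12,1]$.
\end{enumerate}
The first exists by Jackson's theorem, as $\psi(\mu)/\mu$ has Lipschitz constant $O(1/\varepsilon)$. For the second, take $\chi(\mu)=\Pr[\operatorname{Bin}(k,\mu)\ge k(\frac12-\frac1{8p})]$ and use Hoeffding's inequality. Let $H(\mu)=\chi(\mu)^Jh(\mu)\mu$. Checking the intervals $[0,\tau_2]$, $[\tau_2,\frac12]$ and $[\frac12,1]$ separately gives
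\begin{equation}\label{eq:H}
|H-\psi|\le\tfrac\xi4\max\{\chi_0,1/n\},\qquad \chi\le\max\{\chi_0,1/n\}.
\end{equation}

We evaluate $H(T^+)$ by starting from the matrix $y_0=O$ and applying $T^+$ once, then $h(T^+)$ once, and then $\chi(T^+)$ a total of $J$ times. Each of the last $J+1$ stages uses the Chebyshev expansion of its polynomial in $2\mu-1$ and the three-term recurrence, with $k$ multiplications by $T^+$. This makes $M=1+(J+1)k$ multiplications in all. We replace each product $T^+y$ by $O\nabla^+\widetilde g$, computed by~\eqref{eq:step} with a fresh independent $\Omega$. The final iterate has the form $O\nabla^+g$, and we define $\widehat\Phi=\sqrt\theta\,g(v)^T$.

\begin{proposition}\label{prop:one}
Let $K\ge1$ and suppose that $\fro{X}^2\le K$. There is a choice of $r$, polynomial in $K$, $1/\xi$, $1/\varepsilon$ and $\log n$, such that with probability at least $1-1/K$,
\[
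d^+(v)\,\|\widehat\Phi-\Phi^+(v)\|^2\le\xi^2\omega^2 .
\]
\end{proposition}

\begin{proof}
Let $y_0,\dots,y_{M-1}$ be the inputs to the multiplications, and let $y_M$ be the final iterate. The error of multiplication $b$ is $e_b=O(\nabla^+\widetilde g_b-P^+y_b)$. By linearity,
\begin{equation}\label{eq:expand}
y_a=h_a(T^+)y_0+\sum_{b<a}h_{ab}(T^+)e_b
\end{equation}
for deterministic polynomials $h_a$ and $h_{ab}$, with $h_M=H$.

An error enters the recurrence with coefficient at most $4$. Within its stage it is propagated by Chebyshev polynomials of the second kind, which are bounded by $k$. The expansion coefficients are at most $6$ in absolute value. In a later stage the error is multiplied by the polynomial of that stage or, if the stage is unfinished, by a Chebyshev polynomial of the first kind. Consequently all the polynomials in~\eqref{eq:expand} are bounded by $24k^2$ on $[0,1]$. If $a-b>2k$, a complete $\chi$ stage lies between $b$ and $a$, and so $|h_{ab}|\le24k^2\chi$. Likewise $|h_a|\le24k^2\chi$ if $a>2k$.

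Put $B=24k^2\sqrt K$. By~\eqref{eq:H} we have $\fro{X\chi(T^+)}^2\le K\omega^2$ and $\sum_j\pi_j\chi(\mu_j^+)^2\le\omega^2$. Moreover, $\fro{\Gamma h_{ab}(T^+)OP^+}^2=\sum_j\pi_j\mu_j^+h_{ab}(\mu_j^+)^2$. Hence the three quantities
\[
\fro{Xh_a(T^+)},\qquad\fro{Xh_{ab}(T^+)},\qquad\fro{\Gamma h_{ab}(T^+)OP^+}
\]
are at most $B$. The first is also at most $B\omega$ if $a>2k$, and so are the other two if $a-b>2k$.

Take $\rho=\xi/(64MB^2)$ and $r=\lceil8KM^2/\rho^2\rceil$. Apply Lemma~\ref{lem:step} to multiplication $b$, conditionally on the earlier sketches, with $F=Xh_{ab}(T^+)O$ for $b<a<M$ and with $F=\Gamma h_{Mb}(T^+)O$. There are at most $M^2$ applications, so they all succeed with probability at least $1-1/K$. In that case the numbers $\eta_a=\fro{Xy_a}$, $a<M$, satisfy
\[
\eta_a\le\fro{Xh_a(T^+)}+2\rho\sum_{b<a}\fro{Xh_{ab}(T^+)}\,\eta_b .
\]
Since $2\rho MB\le\frac12$, induction gives $\eta_a\le2B$ for all $a$. For $a>2k$ we use this bound in the terms with $a-b>2k$, and obtain
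\[
\eta_a\le2B\omega+\tfrac12\max_{a-2k\le b<a}\eta_b .
\]
A second induction gives $\eta_a\le4B\omega+2^{1-i}B$ for $a>2ki$. By the choice of $J$, and since $\omega\ge1/n$, we have $\eta_b\le6B\omega$ for $b\ge M-2k$. Splitting~\eqref{eq:expand} at this index yields
\[
\fro{\Gamma(y_M-H(T^+))}\le2\rho M\,(B\omega\cdot2B+B\cdot6B\omega)=\xi\omega/4 .
\]
By~\eqref{eq:H} and $H(0)=\psi(0)=0$, also $\fro{\Gamma(H-\psi)(T^+)}\le\xi\omega/4$. The claim follows because $\fro{\Gamma(y_M-\psi(T^+))}^2=d^+(v)\|\widehat\Phi-\Phi^+(v)\|^2$.
\end{proof}

\subsection{Algorithm summary}

The long vector $\widehat\Phi$ is never written down. Let $G=OG$ be any matrix with $q$ columns, which specifies the desired output coordinates. By linearity, starting the iteration from $G$ in place of $O$ returns $G^T\widehat\Phi$. Put $Q=\theta A^{-1}D$. If the input to~\eqref{eq:step} is $y=O\nabla^+g$, then $f=Q(g|_V)$. Hence on $V$ every iterate is a combination of vectors that can be computed before $v$ arrives. This gives Algorithm~\ref{alg:one}.

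\begin{algorithm}[ht]
\caption{Extension from a sketched spectrum}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE The graph on $V$, a matrix $G$, and the parameters $\theta,\varphi,\varepsilon,\xi,K$
\ENSURE The coordinates $G^T\widehat\Phi$ of a new vertex $v$
\STATE \emph{Table.} Draw independent sketches $\zeta_0,\dots,\zeta_{M-1}$. Store $Q^aA^{-1}\nabla^TG$ and $Q^a\zeta_b$ for $0\le a,b<M$.
\STATE \emph{Query.} Read the rows of the table at the neighbours of $v$ in $V$, and the nonzero rows of $\Pi'G$.
\STATE Run the iteration of Section~\ref{sec:filter} from $G$. Represent each function $g$ by $g(v)$ and by the coefficients of $g|_V$ in the stored vectors. Applying $Q$ shifts these coefficients.
\STATE Return $\sqrt\theta\,g(v)^T$ for the final iterate.
\end{algorithmic}
\end{algorithm}

\section{Out-of-sample extension for a stream of vertices}\label{sec:stream}

We now show that one table serves many new vertices. We state the main theorem, prove that the embedding changes slowly, and combine this with Proposition~\ref{prop:one}.

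\subsection{Problem formulation and main result}

The vertices of $W$ arrive in a uniformly random order $x_1,\dots,x_n$, each with its weights to itself and to the earlier vertices. This includes independent samples from any distribution, weighted by any symmetric nonnegative kernel that is positive on the diagonal, as one sees by conditioning on the unordered sample. The distribution and the kernel may depend on $n$. We write $V_t=\{x_1,\dots,x_t\}$ and abbreviate the subscript $V_t$ to $t$.

Algorithm~\ref{alg:stream} builds tables at roughly geometric times. It embeds $x_t$ from the table of an earlier set $V_s$, where $s=s(t)$, and ignores the vertices that arrived in between. The parameters $K$, $\xi$ and $\delta$ are specified in~\eqref{eq:param}.

\begin{algorithm}[ht]
\caption{Out-of-sample extension for a stream}\label{alg:stream}
\begin{algorithmic}[1]
\REQUIRE The stream $x_1,\dots,x_n$, the rows of $G$ as their pairs appear, and $n,\theta,\varphi,\varepsilon$
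\ENSURE The coordinates $G^T\widehat\Phi_t$ on the arrival of each $x_t$
\STATE Set $t_0=\lceil1/\delta\rceil$, $t_{i+1}=t_i+\lceil\delta t_i\rceil$ and $I_i=\{t_i+1,\dots,t_{i+1}\}$.
\STATE For $t\le t_1$, compute $\widehat\Phi_t=\Phi_t(x_t)$ directly and put $s(t)=t$.
\FORALL{$i\ge1$ with $t_i<n$}
\STATE Draw $s$ uniformly from $I_{i-1}$ and build the table of $V_s$.
\STATE For $t\in I_i$, put $s(t)=s$ and query this table with $v=x_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call the time $t$ \emph{accurate} if, with $s=s(t)$,
\begin{equation}\label{eq:acc}
d_t(x_t)\|\widehat\Phi_t-\Phi_t(x_t)\|^2\le\varepsilon^2\frac{N_t}{t}
\qquad\text{and}\qquad
\sum_{x\in V_s}d_s(x)\|\Phi_s(x)-\Phi_t(x)\|^2\le\varepsilon^2N_t .
\end{equation}
The first inequality compares the extension with full recomputation at the new vertex itself. The second says that the old embedding is still valid in the same coordinate system.

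\begin{theorem}\label{thm:main}
For every weight matrix $W$, every $\theta>0$, every $\varepsilon\in(0,\frac12]$ and every admissible $\varphi$, Algorithm~\ref{alg:stream} satisfies
\[
\sum_{t=1}^n\frac1t\Pr[\,t\text{ is not accurate}\,]\le\varepsilon .
\]
Moreover, the following holds with $C_*=(\varepsilon^{-1}\log n)^{O(1)}$, where the exponent is absolute. The algorithm builds at most $C_*$ tables. Each takes at most $qC_*$ linear solves with $A_s$ and holds at most $qC_*$ numbers per vertex. Each new vertex is embedded in at most $qC_*$ operations per incident edge, counting its loop.
\end{theorem}

In particular, for every $t$ the expected number of inaccurate times among the first $t$ is at most $\varepsilon t$.

\begin{remark}\label{rem:JL}
Let the entries of $G$ on the second coordinates be independent $N(0,1/q)$ variables, with $q=O(\varepsilon^{-2}\log n)$. By the Johnson--Lindenstrauss lemma, with probability at least $1-1/n$ the map $G^T$ preserves all distances among the $O(n^2)$ vectors $\Phi_t(x)$ and $\widehat\Phi_t$ within a factor $1\pm\varepsilon$. The cost is then polylogarithmic, however many eigenvectors the embedding uses.
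\end{remark}

\subsection{The embedding of any graph changes slowly}

Define $z(\mu)=(2\mu)^p$ on $[0,\frac12]$, and continue it to $[\frac12,1]$ by its second order Taylor polynomial at $\frac12$. This function is convex and increasing, with $z(0)=z'(0)=0$. Direct calculation gives
\begin{equation}\label{eq:z}
z\le p^2,\quad \mu z'(\mu)\le2pz(\mu)\quad\text{on }[0,1],\qquad\quad z\ge\tfrac14,\quad z'\ge1,\quad z''\ge2\quad\text{on }[\tau_1,1].
\end{equation}
Our potential is the smoothed eigenvalue count $Z_V=\tr z(T_V)$. We have $\mu_1=1$, and $z(\mu_j)\le(1+\varepsilon/2)^{-p}\le1/n$ whenever $\lambda_j>(1+\varepsilon)\theta$. Therefore
\begin{equation}\label{eq:Z}
1\le Z_V\le2p^2N_V .
\end{equation}
For $U\subset V$ put
\[
S=\Pi_UT_V\Pi_U,\qquad \Delta(U,V)=Z_U+Z_V-2\tr z(S).
\]
The next lemma shows that $\Delta$ controls the change in the embedding, with no eigengap. It also controls the quantity $\omega$ of~\eqref{eq:omega}.

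\begin{lemma}\label{lem:klein}
For $U\subset V$ we have $\tr z(S)\le\min\{Z_U,Z_V\}$ and
\begin{equation}\label{eq:change}
\fro{\psi(T_U)-\psi(T_V)}^2\le32\varepsilon^{-2}\Delta(U,V).
\end{equation}
For a single insertion $V^+=V\cup\{v\}$,
\begin{equation}\label{eq:omegabound}
\omega^2\le25p^2\Delta(V,V^+)+4\tr\big(\Gamma z(T^+)\big)+1/n .
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ be $T_U$ or $T_V$. Let $(\mu_i,u_i)$ and $(\mu'_j,u'_j)$ be complete orthonormal eigensystems of $T$ and $S$ in $\mathcal E$, and put $R(\mu,\mu')=z(\mu)-z(\mu')-z'(\mu')(\mu-\mu')$. Expanding the traces gives
\begin{equation}\label{eq:klein}
\tr z(T)-\tr z(S)=\tr\big(z'(S)(T-S)\big)+\sum_{i,j}\langle u_i,u'_j\rangle^2R(\mu_i,\mu'_j).
\end{equation}
For $T=T_U$, the first term on the right is nonnegative by~\eqref{eq:mono}. For $T=T_V$ it is zero, since $z'(S)=\Pi_Uz'(S)\Pi_U$. As $R\ge0$, the first claim follows.

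Suppose that the interval between $\mu$ and $\mu'$ meets $[\tau_1,1]$ in length $l$. The integral form of Taylor's remainder and~\eqref{eq:z} give $R(\mu,\mu')\ge l^2$. So if $g$ is a Lipschitz function that vanishes on $[0,\tau_1]$, then
\begin{equation}\label{eq:lip}
\fro{g(T)-g(S)}^2=\sum_{i,j}\langle u_i,u'_j\rangle^2\big(g(\mu_i)-g(\mu'_j)\big)^2\le\Lip(g)^2\big(\tr z(T)-\tr z(S)\big).
\end{equation}
Taking $g=\psi$ for both choices of $T$ proves~\eqref{eq:change}.

For~\eqref{eq:omegabound}, let $T=T_V$, $S=\Pi T^+\Pi$ and $\Delta=\Delta(V,V^+)$. If $y$ lies in the range of $\Pi O$, then~\eqref{eq:X} and~\eqref{eq:mono} give
\[
\|Xy\|^2=\|XX^Ty\|^2\le y^TXX^Ty=y^T(T-S)y .
\]
Since $\chi_0^2\le z'$, it follows from~\eqref{eq:klein} that $\fro{X\chi_0(S)}^2\le\tr(z'(S)(T-S))\le\Delta$. By~\eqref{eq:lip} we also have $\fro{\chi_0(T^+)-\chi_0(S)}\le4p\sqrt\Delta$. Hence $\fro{X\chi_0(T^+)}\le5p\sqrt\Delta$. The second term of~\eqref{eq:omega} is bounded using $\chi_0^2\le4z$.
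\end{proof}

We now use the random order. A random vertex cannot raise the potential by much on average, and the logarithm of the potential has a short range. Hence the potential cannot fall by much in total either. Let $\ell=\log(2p^2n)$.

\begin{proposition}\label{prop:var}
There are numbers $\nu_2,\dots,\nu_n\ge0$ with $\sum_a\nu_a\le26p\ell^2$ such that, for all $1\le s\le t\le n$,
\[
\E\min\Big\{1,\frac{\Delta(V_s,V_t)}{Z_t}\Big\}\le\sum_{s<a\le t}\nu_a .
\]
\end{proposition}

\begin{proof}
Let $S=\Pi_sT_t\Pi_s$ and $\iota_{st}=1-\tr z(S)/Z_t\in[0,1]$. The matrix $S$ has the same nonzero eigenvalues as $T_t^{1/2}\Pi_sT_t^{1/2}$. In the eigenbasis of $T_t$, the latter has diagonal entries $\mu_j(1-\alpha_j)$, where $\alpha_j=\|(I-\Pi_s)u_j\|^2$. By convexity and~\eqref{eq:z},
\[
\tr z(S)\ge\sum_jz\big(\mu_j(1-\alpha_j)\big)\ge\sum_jz(\mu_j)(1-2p\alpha_j).
\]
Given the set $V_t$, the set $V_s$ is a uniform subset of size $s$. Each pair in $V_t\times V_t$ lies outside $V_s\times V_s$ with probability at most $2(t-s)/t$. Thus
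\begin{equation}\label{eq:iota}
\E\,\iota_{st}\le4p\,\frac{t-s}t\le\sum_{s<a\le t}\frac{4p}a .
\end{equation}

By Lemma~\ref{lem:klein} we have $Z_{a-1}\ge(1-\iota_{a-1,a})Z_a$, and by~\eqref{eq:Z} every $\log Z_a$ lies in $[0,\ell]$. Hence
\[
(\log Z_a-\log Z_{a-1})_+\le\min\{\ell,-\log(1-\iota_{a-1,a})\}\le2\ell\,\iota_{a-1,a}.
\]
The expected sum of the increases of $\log Z_a$ is therefore at most $8p\ell\log n$. The sum of the decreases exceeds the sum of the increases by at most $\ell$. So the numbers
\[
\nu_a=2\,\E(\log Z_{a-1}-\log Z_a)_++8p/a
\]
sum to at most $26p\ell^2$. Finally, $\Delta(V_s,V_t)/Z_t=Z_s/Z_t-1+2\iota_{st}$, and therefore
\[
\min\{1,\Delta(V_s,V_t)/Z_t\}\le2(\log Z_s-\log Z_t)_++2\iota_{st}.
\]
Taking expectations and using~\eqref{eq:iota} completes the proof.
\end{proof}

\begin{remark}
Proposition~\ref{prop:var} fails for an arbitrary order. Insert the vertices of a path in the order $1,3,2,5,4,\dots$, and take $\varphi(0)=1$ and $\theta$ sufficiently small. Then $\psi(T_t)$ is a projection whose rank alternates between one and two.
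\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Put
\begin{equation}\label{eq:param}
\nu=26p\ell^2,\qquad K=\frac{25\nu}\varepsilon,\qquad \xi^2=\frac{\varepsilon^2}{960p^4K},\qquad \delta=\frac{\varepsilon^4}{512p^2K^2}.
\end{equation}
The number of tables is $O(\delta^{-1}\log n)$, and $K$, $1/\xi$ and $1/\delta$ are polynomial in $\varepsilon^{-1}\log n$. The other operation counts are checked in Appendix~\ref{app:cost}. It remains to prove accuracy.

The times $t\le t_1$ are accurate. Let $t\in I_i$ with $i\ge1$, and write $s=s(t)$, $V=V_s$, $v=x_t$ and $V^+=V\cup\{v\}$. The schedule satisfies
\[
|I_i|\le2\delta t_i,\qquad |I_i|\le2|I_{i-1}|,\qquad t-s\le4\delta(t-1)\le t/2,\qquad t\ge K .
\]
Given $s$, the triple $(V,V^+,V_t)$ has the same distribution as $(V_s,V_{s+1},V_t)$. Given also the sets $V^+$ and $V_t$, the vertex $v$ is uniform in $V^+$. This symmetry turns a bound on the whole embedding into a bound at $v$. Consider the following events:
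\begin{enumerate}
\item[(a)] $\Delta(V,V^+)\le KZ^+/t$.
\item[(b)] $\Delta(V^+,V_t)\le K\delta Z_t$ and $\Delta(V,V_t)\le K\delta Z_t$.
\item[(c)] $\tr(\Pi'P^+)\le K$ and $\tr(\Gamma z(T^+))\le KZ^+/t$.
\item[(d)] $\fro{\Gamma(\psi(T^+)-\psi(T_t))}^2\le\frac Kt\fro{\psi(T^+)-\psi(T_t)}^2$.
\item[(e)] $d_t(v)\le2d^+(v)$.
\item[(f)] Either $\fro X^2>K$, or the conclusion of Proposition~\ref{prop:one} holds.
\end{enumerate}

\emph{These events rarely fail.} By Proposition~\ref{prop:var} and Markov's inequality, (a) fails with probability at most $(t/K)\,\E\nu_{s+1}$. Since $s$ is uniform in $I_{i-1}$ and $|I_i|\le2|I_{i-1}|$, the sum of these probabilities with weights $1/t$ is at most $2\nu/K$.

Each inequality in (b) fails with probability at most $(K\delta)^{-1}\sum_{a\in I_{i-1}\cup I_i}\nu_a$, where $\nu_a=0$ for $a>n$. As $\sum_{t\in I_i}1/t\le2\delta$, the two inequalities contribute at most $8\nu/K$ to the weighted sum.

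As $v$ ranges over a fixed set $V^+$, the projections $\Pi'$ sum to at most $2I$ and the projections $\Gamma$ sum to at most $I$. Also $\tr P^+=|V^+|\ge t/2$. So each of the three inequalities in (c) and (d) fails with probability at most $2/K$.

Given $V_t$ and $v$, each other vertex of $V_t$ is missing from $V$ with probability at most $4\delta$. Hence (e) fails with probability at most $8\delta\le8/K$. The Gaussian matrices $\Omega$ are independent of the order, so (f) fails with probability at most $1/K$. Altogether,
\[
\sum_{t_1<t\le n}\frac1t\Pr[\text{one of (a)--(f) fails}]\le\frac{10\nu+15\log n}K\le\varepsilon .
\]

\emph{These events imply accuracy.} Lemma~\ref{lem:klein} gives $\Delta(V^+,V_t)\ge|Z^+-Z_t|$, so (b) yields $Z^+\le2Z_t$. By (a), (c) and~\eqref{eq:omegabound} we have $\omega^2\le30p^2KZ^+/t$. By (c) and~\eqref{eq:X} we have $\fro X^2\le K$. Thus (f) gives
\[
d^+(v)\|\widehat\Phi_t-\Phi^+(v)\|^2\le60\,\xi^2p^2K\,Z_t/t .
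\]
By (d), (b) and~\eqref{eq:change},
\[
d^+(v)\|\Phi^+(v)-\Phi_t(v)\|^2=\fro{\Gamma(\psi(T^+)-\psi(T_t))}^2\le32\,\varepsilon^{-2}K^2\delta\,Z_t/t .
\]
Combining these bounds with (e) and~\eqref{eq:Z}, we obtain
\[
d_t(v)\|\widehat\Phi_t-\Phi_t(v)\|^2\le\big(480\,\xi^2p^4K+256\,\varepsilon^{-2}p^2K^2\delta\big)\frac{N_t}t=\varepsilon^2\frac{N_t}t .
\]
The sum in~\eqref{eq:acc} equals $\fro{\Pi_s(\psi(T_s)-\psi(T_t))}^2$. By (b) and~\eqref{eq:change}, it is at most $32\varepsilon^{-2}K\delta Z_t\le\varepsilon^2N_t$. Hence $t$ is accurate. \qed

\subsection{Diffusion maps and Laplacian eigenmaps}

For the two standard embeddings, $N_t$ can be replaced by the exact squared size of the embedding. The diffusion map at time $\gamma>0$ is given by~\eqref{eq:Phi} with the weights $e^{-\gamma\lambda_j}$. The vectors $u_j$ do not depend on $\theta$, so embeddings at different scales can be added.

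\begin{corollary}\label{cor:heat}
For every $W$ and every $\gamma>0$, the conclusions of Theorem~\ref{thm:main} can be achieved for the diffusion map, with $N_t$ in~\eqref{eq:acc} replaced by
\[
E_t=\sum_je^{-2\gamma\lambda_j(V_t)}=\sum_{x\in V_t}d_t(x)\|\Phi_t(x)\|^2 .
\]
\end{corollary}

\begin{proof}
Let $L=\lceil\log(4n/\varepsilon)\rceil$ and $\varepsilon'=\varepsilon/(2e^3(L+1))$. For $0\le i\le L$ put $\theta_i=(i+1)/\gamma$, and define $\varphi_i$ by
\[
\varphi_i(\lambda/\theta_i)=e^{\,i-1-\gamma\lambda}\,\big(1-|\gamma\lambda-i|\big)_+ .
\]
Each $\varphi_i$ is admissible for $\varepsilon'$, and $\sum_ie^{1-i}\varphi_i(\lambda/\theta_i)$ is uniformly within $e^{-L}$ of $e^{-\gamma\lambda}$. Run Algorithm~\ref{alg:stream} for each $(\theta_i,\varphi_i,\varepsilon')$ with a common schedule, and add the outputs with weights $e^{1-i}$. The weighted failure probabilities sum to at most $(L+1)\varepsilon'\le\varepsilon$.

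In run $i$ we have $N_t\le\#\{j:\gamma\lambda_j\le i+2\}\le e^{2i+4}E_t$. Take square roots in~\eqref{eq:acc} and use the triangle inequality. The runs together contribute at most $\frac\varepsilon2\sqrt{E_t/t}$ to the first error and at most $\frac\varepsilon2\sqrt{E_t}$ to the second. The remainder of the filter contributes at most $e^{-L}$ and $2\sqrt n\,e^{-L}$, respectively. Since $E_t\ge1$, both bounds follow.
\end{proof}

The $m$-dimensional eigenmap is given by~\eqref{eq:Phi} with weight one for $j\le m$ and weight zero otherwise. It is well defined only if $\lambda_m<\lambda_{m+1}$. We need only a relative gap, so both eigenvalues may be polynomially small.

\begin{corollary}\label{cor:eig}
Let $\theta_0\in(0,1)$. One can maintain $O(\varepsilon^{-1}\log(2/\theta_0))$ embeddings, at the costs of Theorem~\ref{thm:main} with $C_*=(\varepsilon^{-1}\log(n/\theta_0))^{O(1)}$, so that the following holds outside a random set of times $\mathcal B$ with $\E\sum_{t\in\mathcal B}1/t\le\varepsilon$. For every $m$ with
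\[
\lambda_{m+1}(V_t)>(1+\varepsilon)^3\max\{\lambda_m(V_t),\theta_0\},
\]
one of these embeddings is the $m$-dimensional eigenmap of $V_t$, and it satisfies~\eqref{eq:acc} with $N_t=m$.
\end{corollary}

\begin{proof}
Let $\varphi$ equal $1$ on $[0,1/(1+\varepsilon)]$ and decrease linearly to $0$ at $1$. Let $L\ge2$ be the number of scales $\theta=(1+\varepsilon)^i\theta_0\le2$ with $i\ge0$. Apply Theorem~\ref{thm:main} at each of them with parameter $\varepsilon/L$. Given $t$ and $m$, take the smallest such scale with $\theta\ge(1+\varepsilon)\max\{\lambda_m,\theta_0\}$. Then $(1+\varepsilon)\theta<\lambda_{m+1}$. So $\varphi(\lambda_j/\theta)$ is one for $j\le m$ and zero otherwise, and $N_t=m$.
\end{proof}

\section{An example where the Nystr\"om extension fails}\label{sec:example}

The Nystr\"om formula extends an eigenvector $f_j$ with $\lambda_j<1$ to a new vertex $v$ by a positive multiple of $\sum_xw_{vx}f_j(x)$. It thus keeps the old values at the neighbours of $v$, whereas in~\eqref{eq:step} they can respond to the insertion. The following example shows that the formula cannot replace Algorithm~\ref{alg:one}, however often the eigenvectors are recomputed.

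\begin{proposition}
There is a constant $c>0$ such that, for every large $n$ divisible by $4$, some graph on $n$ vertices with a distinguished set $\mathcal A$ has the following property. Choose the sign of every second eigenvector so that it is positive on $\mathcal A$. For each $t\in[n/2,3n/4]$, with probability at least $c$:
\begin{enumerate}
\item $\lambda_3\ge10\lambda_2>0$ for both $V_{t-1}$ and $V_t$;
\item the second eigenvector of $V_t$ satisfies $\sqrt{d_t(x_t)}\,f_2(x_t)\le-c/\sqrt t$;
\item the Nystr\"om extension of the second eigenvector of $V_{t-1}$ is positive at $x_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take two sets $\mathcal A,\mathcal B$ of size $n/4$, and $n/4$ pairs of vertices $(a_i,b_i)$. All weights within $\mathcal A$ and within $\mathcal B$, including loops, equal $C/n$ for a large constant $C$. The loops at $a_i$ and $b_i$ and the edge $a_ib_i$ have weight $1$. Join $b_i$ to every vertex of $\mathcal B$ with weight $1/n$, and join $a_i$ to every vertex of $\mathcal A$ with weight $\alpha/n$.

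With probability $1-o(1)$, the set $V_{t-1}$ contains $(1+o(1))t/4$ vertices of each of $\mathcal A$ and $\mathcal B$, as well as $\Theta(n)$ complete pairs and $\Theta(n)$ unpaired vertices $a_i$. Then, with probability bounded below, $x_t$ is the partner of an unpaired $a_i$. Assume this, and let $V$ be $V_{t-1}$ or $V_t$.

For $\alpha=0$, the components of $V$ are $\mathcal A\cap V$, the unpaired vertices $a_i$, and one more component $\mathcal B'$. By first order perturbation theory, as $\alpha\to0$ the small eigenvalues are asymptotic to those of the problem restricted to functions constant on these components. The eigenvectors of the simple ones converge. As there are finitely many sets $V$, one sufficiently small $\alpha$ serves for all of them.

The restricted problem is a star with centre $\mathcal A\cap V$. The centre and the leaf $\mathcal B'$ each have total degree $\Theta(Cn)$, with ratio $1+O(1/C)+o(1)$, and they are joined by weight $\Theta(\alpha n)$. Every other leaf has degree $1$ and is joined to the centre by weight $\kappa=\alpha|\mathcal A\cap V|/n=\Theta(\alpha)$. Testing with the constants and the indicator of $\mathcal B'$ gives $\lambda_2=O(\alpha/C)$. Restricting to functions that vanish on the centre and on $\mathcal B'$ gives $\lambda_3\ge\kappa$. This proves the first claim for large $C$.

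Let $f_2=y$ on the centre. The eigenvalue equation gives $f_2=y/(1-\lambda_2/\kappa)$ on the unpaired vertices $a_i$. Orthogonality to the constants shows that $y\neq0$ and, taking $y>0$, that $f_2\in[-2y,-y/2]$ on $\mathcal B'$. Normalization gives $y=\Theta((Cn)^{-1/2})$. In $V_t$ the vertex $x_t$ belongs to $\mathcal B'$, which proves the second claim. In $V_{t-1}$ the Nystr\"om sum is at least $y-\frac14\cdot2y>0$, which proves the third.
\end{proof}

\section{Conclusions}\label{sec:conc}

When the vertices arrive in random order, out-of-sample extension needs no model for the data. Polylogarithmically many numbers per vertex, renewed polylogarithmically many times, reproduce the result of recomputation at all but a small fraction of the new vertices. For diffusion maps no spectral assumption is needed, and for eigenmaps a relative gap suffices.

The result is theoretical. The exponents in~\eqref{eq:param} and in Proposition~\ref{prop:one} are large and have not been optimized, and we have not tested the method numerically. The proof also requires that an insertion leave the existing weights unchanged. It therefore covers kernel graphs and fixed-radius neighbourhood graphs, while nearest-neighbour graphs remain open.

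\appendix

\section{Complexity analysis}\label{app:cost}

We count arithmetic operations. With the parameters~\eqref{eq:param}, the numbers $M$, $r$ and $t_1$ are polynomial in $\varepsilon^{-1}\log n$.

A table holds $M(q+Mr)$ vectors, each obtained by one solve with $A$. The same table gives $H(T)G$, which approximates the coordinates of the old vertices as in~\eqref{eq:H}.

A query consists of $M$ steps. In each step we evaluate combinations of the stored vectors at the neighbours of $v$, and solve~\eqref{eq:step} for $q$ right-hand sides. That problem has $r+1$ unknowns and, apart from the penalty on $\beta$, at most four rows per incident edge. A query therefore costs $q\,(Mr)^{O(1)}$ operations per incident edge. The first $t_1$ vertices involve only eigenproblems of size at most $t_1$. This proves the counts in Theorem~\ref{thm:main}.

The matrix $A$ is symmetric and diagonally dominant. Such a system can be solved to relative error $\eta$ in the $A$-norm in expected time $\nnz(A)(\log n)^{O(1)}\log(1/\eta)$ \cite{ST}. To choose $\eta$, suppose that $\theta$ and the nonzero weights lie in $[1/\Lambda,\Lambda]$, and that the entries of $G$ are at most $\Lambda$ in absolute value. Except with exponentially small probability, all entries of the matrices $\Omega$ are at most $n$ in absolute value. Since $Q$ is a contraction in the $D$-norm, the table entries are then bounded by a polynomial in $n\Lambda$.

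The normal matrix of~\eqref{eq:step} and its inverse have norms polynomial in $n\Lambda r$, because of the penalty on $\beta$ and the loop at $v$. An error in the table is thus amplified by at most $(n\Lambda rq)^{O(M)}$ during a query. So $\log(1/\eta)=O(M\log(n\Lambda rq/\varepsilon))$ makes its effect negligible in comparison with~\eqref{eq:acc}.

With $G$ as in Remark~\ref{rem:JL}, the total expected time for all $n$ extensions is
\[
\nnz(W)\cdot\big(\varepsilon^{-1}\log(n\Lambda)\big)^{O(1)} .
\]

\end{document}
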